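# Learning under (Non-)Commutative Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang (2024) shows that a weak form of commutativity between aggregation and updating characterizes dual-self aggregation rules, and that a stronger form, Moderate Commutativity, characterizes linear rules. I ask which form is needed for learning when the two operations alternate indefinitely. Agents in a finite connected society observe independent private signals, update prior by prior, and aggregate one another's evaluations by dual-self rules. With two states, they learn the truth in every identified environment if and only if the rule describing their long-run consensus satisfies Moderate Commutativity. With any finite number of states, the same condition characterizes local learning, that is, learning with high probability from priors near the truth. When it fails, there is an open set of environments in which the long-run value of a bet does not depend on the true state. If every rule is ambiguity averse and at least one is nonlinear, then sufficiently weak signals with convexly independent distributions lead all agents to complete ignorance.

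## 1. Introduction

How far should the aggregation of beliefs commute with their updating? Under two unanimity conditions, Yang (2024) obtains a hierarchy of answers. Full *Commutativity* leaves only dictatorships. *Moderate Commutativity*, which applies when the experts agree on the probability of the observed event, gives linear pooling. *Weak Commutativity*, which applies when they agree on every state outside that event, gives the much larger class of dual-self rules. These let disagreement generate ambiguity, and they include the minimum and the median of the experts' evaluations.

The axioms concern one round of updating and one round of aggregation. In a committee or a social network the two operations alternate, and today's aggregate is tomorrow's prior. This suggests a test of the axioms: which of them ensures that agents with unlimited data find the truth? The following example shows that Weak Commutativity does not.

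**Thought Experiment 1** (Compounding Caution). There are two states. In each period, Alice and Bob observe independent signals, each matching the state with probability $q=.7$. They update prior by prior. Both then value each act at the lower of their two evaluations.

Consider the lowest probability they assign to the true state. Its log odds rise by $\log(q/(1-q))$ if both signals are correct, and fall by the same amount otherwise. Since $q^2<1/2$, this probability tends to zero almost surely. So does the lowest probability of the false state. In the limit, they value every act at its worst outcome. Either of them would have learned the state alone.

This paper determines when such failures occur, for arbitrary dual-self rules that may differ across agents. I consider *connected* societies: without new signals, repeated aggregation leads to a consensus on which everyone has some influence. The map from initial evaluations to this consensus is itself a dual-self rule, which I call the *consensus rule*. An environment is *identified* if any two states are distinguished by someone's signals.

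There are two contributions. The first is a characterization. A connected society learns locally in every identified environment if and only if its consensus rule satisfies Moderate Commutativity. With two states, the same condition characterizes almost sure learning from all full-support priors (Theorem 3.1). If the consensus rule is nonlinear, however slightly, then on an open set of environments the value of a bet converges to the same limit in every state (Theorem 3.2).

The second contribution concerns individual rules, with any finite number of states. Nonlinear agents can offset one another, but only non-generically (Proposition 4.1). They cannot do so if all use the same rule or all are ambiguity averse. Such a connected society learns in every identified environment, from all full-support priors, exactly when every member satisfies Moderate Commutativity (Corollary 4.1). Yang shows that this axiom is equivalent to Independence of the aggregated preference, so the result justifies Independence by its consequences for learning. Finally, Theorem 4.1 extends Thought Experiment 1 to every connected society of ambiguity-averse agents with at least one nonlinear member, for sufficiently weak signals with convexly independent distributions.

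### 1.1. Literature Review

**Commutativity and Opinion Pooling.** Commutativity goes back to Madansky (1964), and its conflict with linear pooling to Genest (1984). I take the weakened axioms and their representations from Yang (2024), who builds on Chandrasekher et al. (2022). Yang does not study repeated aggregation and updating.

**Aggregation and Social Learning.** That linear pooling leads to learning is due to Jadbabaie et al. (2012) and, for the timing used here, Zhao and Sayed (2012). Kayaalp et al. (2022) determine the rate. Molavi et al. (2018) give sufficient conditions for smooth nonlinear pooling of probabilities, including a bound on curvature, and examples of failure. Oukaci et al. (2026) obtain sufficient conditions for heterogeneous and time-varying rules of bounded curvature. A dual-self rule that is differentiable at unanimity is linear, so curvature conditions do not reach the nonlinear rules studied here. My condition is also necessary, and the agents may perceive ambiguity.

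Cerreia-Vioglio et al. (2024) iterate a class of aggregators containing the dual-self rules, and the consensus rule is an instance of their long-run aggregator. Their agents receive information once, and they show that nonlinearity can bias the opinion of a large population. Here the population is fixed and information keeps arriving.

**Learning and Ambiguity.** Ambiguity can persist when signals are themselves ambiguous (Epstein and Schneider, 2007; Reshidi et al., 2025). Here every agent starts with one prior and knows the distribution of her signals in each state. Any ambiguity is produced by aggregation.

Section 2 describes the model. Section 3 gives the characterization, Section 4 turns to individual rules, and Section 5 discusses the assumptions. Proofs are in the appendices.

## 2. Setup

Let $\Omega$ be a finite state space with $|\Omega|\ge2$, and let $N=\{1,\dots,n\}$ be the set of agents. Agents share an unbounded utility index, so I identify acts with utility vectors $f\in\mathbb R^\Omega$. The bet on an event $E$ is its indicator $1_E$. Products and functions of vectors are taken coordinatewise, and a scalar also denotes the corresponding constant vector. The unit vectors are $e_i$, and $\|\cdot\|$ is the maximum norm.

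**Definition 2.1.** A functional $J$ on $\mathbb R^N$ or $\mathbb R^\Omega$ is *dual-self* if it is monotonic and constant linear:
$$a\le b\ \Rightarrow\ J(a)\le J(b),\qquad J(\beta a+c)=\beta J(a)+c\quad(\beta\ge0,\ c\in\mathbb R).\tag{1}$$
Its *dual* is $\bar J(a)=-J(-a)$.

A dual-self functional lies between the minimum and the maximum of its argument, and satisfies $|J(a)-J(b)|\le\|a-b\|$.

Yang (2024) considers rules that map $n$ priors to a continuous and monotone preference and satisfy his Pareto and Monotonicity conditions. On a state space with at least four states, he proves the following (Theorem 3.3 and Corollaries 4.1–4.2 of the July 2024 version).

1. Weak Commutativity holds if and only if each act $f$ is valued at $I(\mu_1\cdot f,\dots,\mu_n\cdot f)$ for a dual-self functional $I$.
2. Moderate Commutativity holds if and only if this representation holds with $I$ linear.
3. Weak Commutativity and *Pessimism to Update-then-Aggregate* hold if and only if it holds with $I(a)=\min_{\lambda\in\Lambda}\lambda\cdot a$ for a closed convex $\Lambda\subset\Delta N$. These *multiple-weight* rules are the ambiguity-averse dual-self rules.

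The functional $I$ does not refer to the state space, so I identify a rule with $I$ and attach these axioms to it. The three results serve only to interpret the theorems below. The proofs start from (1).

A *society* is a map $F=(I_1,\dots,I_n):\mathbb R^N\to\mathbb R^N$, where $I_i$ is the dual-self rule of agent $i$. Her neighbors are the coordinates on which $I_i$ depends.

An *environment* gives each agent a finite signal set and likelihoods $\ell_i(s\mid\omega)>0$. Given the state, signals are independent across agents and periods. The environment is *identified* if for all $\omega\ne\theta$ there is an agent $i$ with $\ell_i(\cdot\mid\omega)\ne\ell_i(\cdot\mid\theta)$.

**Definition 2.2.** Let $U$ be a dual-self functional on $\mathbb R^\Omega$ and let $\ell\in\mathbb R^\Omega$ be strictly positive. The *update* $U^\ell(f)$ is the number $c$ that solves $U(\ell(f-c))=0$.

The left side is continuous in $c$ and decreases at rate at least $\min\ell$. Hence the solution exists and is unique, and
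$$U^\ell(f)\ge c\iff U(\ell(f-c))\ge0.\tag{2}$$
It follows that $U^\ell$ is dual-self, that it is unchanged when $\ell$ is rescaled, and that its dual is $\bar U^\ell$.

This is prior-by-prior updating (Pires, 2002; Chandrasekher et al., 2022). Indeed, if $U(f)=\max_{P\in\mathbb P}\min_{p\in P}p\cdot f$, then (2) shows that $U^\ell$ is obtained by replacing each $p$ with its Bayesian posterior.

Agent $i$ starts with $U_{i,0}(f)=\mu_i\cdot f$, where the prior $\mu_i$ always has full support. In period $t\ge1$, each agent $j$ observes a signal $s_{j,t}$ with likelihood vector $\ell_{j,t}=\ell_j(s_{j,t}\mid\cdot)$. The agents update and then aggregate:
$$U_{i,t}(f)=I_i\big(U_{1,t-1}^{\ell_{1,t}}(f),\dots,U_{n,t-1}^{\ell_{n,t}}(f)\big).\tag{3}$$
Thus a rule is applied to the neighbors' certainty equivalents even when these reflect ambiguity, as in Crès et al. (2011). Every $U_{i,t}$ is dual-self.

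**Definition 2.3.** Fix an environment. Say that the agents *find* $\omega$ if $U_{i,t}(f)\to f(\omega)$ for every $i$ and $f$.

1. The society *learns* if, for every true state and all priors, the agents find the true state almost surely.
2. It *learns locally* if, for every true state $\omega$ and every $\kappa>0$, there is $\eta>0$ such that the agents find $\omega$ with probability at least $1-\kappa$ whenever $\min_i\mu_i(\omega)\ge1-\eta$.

## 3. Weakly Commutative Societies

### 3.1. Defining the Consensus Rule

**Definition 3.1.** A society is *connected* if:

1. for every $a\in\mathbb R^N$, the iterates $F^t(a)$ converge to a constant vector, whose value I denote by $C(a)$;
2. the function $C$ is not independent of any coordinate.

The function $C$ is the *consensus rule*.

For linear rules, connectedness is the usual requirement that the network be strongly connected and aperiodic. The consensus rule inherits (1) and satisfies $C\circ F=C$. If all agents use the same rule $I$, then $C=I$. That case describes a decision-maker who aggregates a panel of experts and returns her conclusion to them in each period.

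### 3.2. The Consensus Rule and Learning

**Theorem 3.1.** *For a connected society, the following statements are equivalent:*

1. *The consensus rule satisfies Moderate Commutativity, that is, $C$ is linear.*
2. *There is a strictly positive $v\in\Delta N$ such that*
$$\sum_i v_iI_i(a)=v\cdot a\quad\text{for every }a\in\mathbb R^N.\tag{4}$$
3. *The society learns locally in every identified environment.*

*If $|\Omega|=2$, they are also equivalent to:*

4. *The society learns in every identified environment.*

Condition (4) can be checked from one round of aggregation. It allows individual agents to be pessimistic or optimistic, provided that a weighted average of the evaluations is always preserved. The next theorem describes what happens otherwise.

**Theorem 3.2.** *Suppose the society is connected and $C$ is not linear. For every event $E\notin\{\emptyset,\Omega\}$, there are $\iota\in\{0,1\}$ and a nonempty open set of environments, with two signals per agent, in which*
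$$U_{i,t}(1_E)\to\iota\quad\text{for every }i,$$
*almost surely and exponentially fast, whatever the true state and the priors.*

*If also $I_i=\bar I_i$ for every $i$, then for any state $\omega_0$ there is such a set of environments in which the agents almost surely find $\omega_0$, whatever the true state and the priors.*

Since the set is open, it contains environments in which every agent could learn the state from her own signals.

**Sketch of the Proof.** Suppose log likelihood ratios are of order $\varepsilon$. Evidence then moves log odds toward the truth at a rate of order $\varepsilon^2$, but it creates disagreement of order $\varepsilon$. A dual-self rule is homogeneous, so any bias in its response to disagreement is also of order $\varepsilon$. This parallels first-order risk aversion in Segal and Spivak (1990).

The main step for necessity is to find independent signals whose biases do not cancel across the network. I use rare alarms. Between alarms, the absence of news pushes opinions steadily in a direction $b$. Taking $b=y-F(y)$, up to a constant, holds disagreement at any prescribed profile $y$. Alarms almost never overlap, so their effects add linearly. The total bias can therefore vanish for every $y$ only if (4) holds.

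For sufficiency, (4) does not suffice to track one false state at a time, because an ambiguous preference can weight the false states differently for different acts. I bound preferences by a power mean with a very small exponent. Over a long block of periods, this bound behaves as if there were a single false state, a geometric mixture of the actual ones. Condition (4) makes the weight of every such mixture decay. With two states, (4) also yields a supermartingale, which gives global convergence.

### 3.3. Examples

**The Median.** Three agents use the median, one of Yang's examples of a dual-self rule. It equals its dual, so with two states all preferences remain expected utility and all updating is by Bayes' rule.

Let each agent hear an alarm with probability $.05$ in the good state and $.1$ in the bad state. The common log odds of the good state fall by $\log2$ if at least two alarms sound, and otherwise rise by $\log(.95/.9)$. In the bad state, their drift is
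$$.972\log(.95/.9)-.028\log2>.03.$$
The agents become certain of the good state even when it is false.

**Offsetting Selves.** Let $n=2$, with $I_1=\frac23\min+\frac13\max$ and $I_2=\frac13\min+\frac23\max$. Neither agent satisfies Moderate Commutativity, but the consensus rule is the simple average. With two states, this society learns in every identified environment.

## 4. (Non-)Commutativity of Individual Rules

The results of this section hold for any finite $\Omega$ and concern all full-support priors.

### 4.1. Moderate Commutativity and Learning

**Corollary 4.1.** *Consider a connected society in which (a) all agents use the same rule, or (b) all use multiple-weight rules, or (c) at most one uses a nonlinear rule. It learns in every identified environment if and only if every agent satisfies Moderate Commutativity.*

In other societies nonlinearities may cancel, as in the last example. To see that this is exceptional, let each agent give weight $\beta$ to a poll with strictly positive weights $\pi\in\Delta N$:
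$$F_i^{\beta,\pi}(a)=(1-\beta)I_i(a)+\beta\,\pi\cdot a.$$

**Proposition 4.1.** *Let $F$ be any society and fix $\beta\in(0,1)$. Every $F^{\beta,\pi}$ is connected.*

1. *If every $I_i$ satisfies Moderate Commutativity, then every $F^{\beta,\pi}$ learns in every identified environment.*
2. *Otherwise, for Lebesgue-almost every $\pi$, the consensus rule of $F^{\beta,\pi}$ is nonlinear, and Theorem 3.2 applies.*

### 4.2. Pessimism and Complete Ignorance

Theorem 3.2 tailors the environment to the society. Under Pessimism to Update-then-Aggregate this is unnecessary, and the entire limiting preference can be determined.

Call an environment *convexly independent* if, for every $i$ and $\theta$, the distribution $\ell_i(\cdot\mid\theta)$ is not a convex combination of the $\ell_i(\cdot\mid\omega)$ with $\omega\ne\theta$. This holds generically when each agent has at least $|\Omega|$ signals. With two states, it says that everyone's signal is informative.

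Fix a full-support distribution $\nu_i$ on each agent's signals, and define the *diluted* environment
$$\ell_i^\varepsilon(s\mid\omega)=\varepsilon\,\ell_i(s\mid\omega)+(1-\varepsilon)\nu_i(s).$$
For every $\varepsilon\in(0,1]$, convex independence ensures that each agent would still learn the state alone.

**Theorem 4.1.** *Suppose the society is connected, all agents use multiple-weight rules, and at least one rule is nonlinear. For every convexly independent environment $\ell$, there is $\bar\varepsilon>0$ such that, in $\ell^\varepsilon$ with $0<\varepsilon<\bar\varepsilon$,*
$$U_{i,t}(f)\to\min_{\omega\in\Omega}f(\omega)\quad\text{for every }i\text{ and }f,$$
*almost surely, whatever the true state and the priors.*

One agent with an arbitrarily small, nonsingleton set of weights is enough, even if all the others are linear. The size of that set affects $\bar\varepsilon$ but does not affect the limit.

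## 5. Discussion

The negative results rely on weak signals. A nonlinear society may learn from strong ones, as Alice and Bob do when $q^2>1/2$. Weak signals describe agents who confer often relative to the rate at which evidence arrives. A larger panel need not help: with $n$ agents, Thought Experiment 1 ends in complete ignorance whenever $q^n<1/2$.

I have maintained Weak Commutativity and prior-by-prior updating. Rules outside the dual-self class, such as geometric pooling, can also lead to learning (Molavi et al., 2018). An updating rule that discards priors could change Theorem 4.1. It would not affect the median example, where ambiguity never arises.

One case is not settled. If there are at least three states and nonlinear agents offset one another exactly as in (4), I prove local learning and make no claim about distant priors. Proposition 4.1 shows that such societies are exceptional.

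## Appendix A: Proof of Theorem 3.2

Throughout, $\mathbb E_t$ is the expectation given the true state and all signals up to period $t$. I use two elementary facts.

First, the dual society $\bar F=(\bar I_1,\dots,\bar I_n)$ generates the functionals $\bar U_{i,t}$ from the same priors and signals. It is connected if $F$ is, and it satisfies (4) if $F$ does. Also, $U(1_E)=1-\bar U(1_{E^c})$.

Second, let $D=\Omega\setminus\{\omega\}$ and $K=\|f-f(\omega)\|$. By (1),
$$-K\,\bar U(1_D)\le U(f)-f(\omega)\le K\,U(1_D).\tag{5}$$

### Step 1: Updating a Bet

Let $\psi(x)=\log(x/(1-x))$, and let $\sigma$ be its inverse.

**Lemma A.1.** *If $U$ is dual-self and $x=U(1_E)\in(0,1)$, then*
$$\sigma\Big(\psi(x)+\log\frac{\min_E\ell}{\max_{E^c}\ell}\Big)\le U^\ell(1_E)\le\sigma\Big(\psi(x)+\log\frac{\max_E\ell}{\min_{E^c}\ell}\Big).$$

*Proof.* Let $a=\min_E\ell$ and $b=\max_{E^c}\ell$, and let $c$ be the claimed lower bound. Then
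$$U(\ell(1_E-c))\ge U\big(a(1-c)1_E-bc\,1_{E^c}\big)=a(1-c)x-bc(1-x)=0.$$
Apply (2). The upper bound is the lower bound for $\bar U$ and $E^c$. ∎

In particular, $U_{i,t}(1_E)\in(0,1)$ for all $t$ and all $E\notin\{\emptyset,\Omega\}$. With two states the bounds coincide, so the value of a bet is updated by Bayes' rule.

### Step 2: From Drift to Convergence

For a society $H$ and vectors $\zeta_1,\dots,\zeta_T\in\mathbb R^N$, define $Z_H(\zeta_1,\dots,\zeta_T)=z_T$ by
$$z_0=0,\qquad z_k=H(z_{k-1}+\zeta_k).\tag{6}$$
The map $Z_H$ is positively homogeneous and 1-Lipschitz in each argument.

**Lemma A.2.** *Let $x_t\in(0,1)^N$ and $\zeta_t\in\mathbb R^N$ be adapted processes with $\|\zeta_t\|\le r$ and*
$$x_t\ge H\big(\sigma(\psi(x_{t-1})+\zeta_t)\big).\tag{7}$$
*Suppose $Tr<1/10$ and there is $\gamma>10T^3r^2$ such that*
$$\mathbb E_t\min Z_H(\zeta_{t+1},\dots,\zeta_{t+T})\ge\gamma\quad\text{for all }t.$$
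*Then every $x_{i,t}$ converges to $1$ exponentially fast, almost surely.*

*Proof.* Let $\hat H=\psi\circ H\circ\sigma$. This map is monotonic, and each of its coordinates lies between the minimum and the maximum of its argument. I claim that
$$\hat H(m+z)\ge m+H(z)-10\|z\|^2\qquad(m\in\mathbb R,\ \|z\|\le1/10).\tag{8}$$

Since $|\sigma''|\le\sigma'$, we have $\sigma'(m+h)\le e^{|h|}\sigma'(m)$. Taylor's theorem gives
$$|\sigma(m+h)-\sigma(m)-\sigma'(m)h|\le2\sigma'(m)h^2\qquad(|h|\le1).$$
Take $h=H_i(z)-10\|z\|^2$, so that $|h|\le2\|z\|$. By (1) and two uses of this estimate,
$$H_i(\sigma(m+z))\ge\sigma(m)+\sigma'(m)\big(H_i(z)-2\|z\|^2\big)\ge\sigma(m+h).$$
This proves (8).

Fix $t$ and let $m=\min\psi(x_t)$. Define $\hat z_0=0$ and $m+\hat z_k=\hat H(m+\hat z_{k-1}+\zeta_{t+k})$. Then $\psi(x_{t+k})\ge m+\hat z_k$ and $\|\hat z_{k-1}+\zeta_{t+k}\|\le kr$.

Let $z_k$ follow (6) with the same inputs. By (8) and induction, $\hat z_k\ge z_k-10k(Tr)^2$ for $k\le T$. Therefore
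$$\min\psi(x_{t+T})\ge\min\psi(x_t)+\min Z_H(\zeta_{t+1},\dots,\zeta_{t+T})-10T^3r^2.$$

Sum over consecutive blocks and apply the strong law for bounded martingale differences. Within a block, $\min\psi(x_t)$ falls by at most $Tr$. Hence $\liminf_t t^{-1}\min\psi(x_t)>0$ almost surely. ∎

### Step 3: A Nonlinear Consensus Rule Creates Drift

**Lemma A.3.** *If $C$ is not linear, there are $H\in\{F,\bar F\}$, an integer $T$, and a random vector $\xi$ with independent, two-valued, mean-zero coordinates such that*
$$\mathbb E\min Z_H(\xi^1,\dots,\xi^T)>0,$$
*where the $\xi^k$ are independent copies of $\xi$.*

*Proof.* Put $v_i=-C(-e_i)$. There exist $y\in\mathbb R^N$ and $c\in\mathbb R$ such that
$$b=y-F(y)+c\ \text{ is strictly positive}\qquad\text{and}\qquad v\cdot b\ne c.$$
Otherwise, $v\cdot(y-F(y))=c(1-\sum_iv_i)$ would hold for every $y$ and all large $c$. This forces $\sum_iv_i=1$ and $v\cdot F(y)=v\cdot y$. Iterating would give $C(y)=v\cdot y$, a contradiction.

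Let $\xi_i=b_i(1-\chi_i/\delta)$, where the $\chi_i$ are independent Bernoulli variables with mean $\delta\in(0,1)$. Call $\chi_i=1$ an alarm. Let $g$ denote either $\min$ or $\max$. Fix $T$, let $\delta\to0$, and split $\mathbb E\,g(Z_F(\xi^1,\dots,\xi^T))$ according to the number of alarms.

*No alarm.* This has probability tending to one. Since $F(F(y)+b)=F(y)+c$, the recursion (6) with constant input $b$, started at $F(y)$, would equal $F(y)+kc$ at step $k$. By nonexpansiveness,
$$\|Z_F(b,\dots,b)-cT\|\le2\|F(y)\|.$$

*One alarm, for agent $i$ at step $k$.* This has probability $\delta(1-\delta)^{nT-1}$. By homogeneity and continuity, $\delta Z_F\to b_iF^{T-k+1}(-e_i)$ on this event.

*Two or more alarms.* This has probability $O(\delta^2)$, while $\|Z_F\|=O(1/\delta)$. Its contribution vanishes.

Adding the three cases,
$$\lim_{\delta\to0}\mathbb E\,g(Z_F)=g(Z_F(b,\dots,b))+\sum_ib_i\sum_{k=1}^Tg(F^k(-e_i)).$$
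Since $g(F^k(-e_i))\to-v_i$, the right side is $T(c-v\cdot b)+o(T)$.

Choose $T$ large and then $\delta$ small. If $c>v\cdot b$, take $g=\min$ and $H=F$. If $c<v\cdot b$, take $g=\max$ and $H=\bar F$, and replace $\xi$ by $-\xi$. This works because $Z_{\bar F}(-\xi^1,\dots,-\xi^T)=-Z_F(\xi^1,\dots,\xi^T)$. ∎

### Step 4: Constructing the Environments

Take $H,T,\xi$ from Lemma A.3. If $H=F$, put $B=E$ and $x_{i,t}=U_{i,t}(1_B)$. Otherwise, put $B=E^c$ and $x_{i,t}=\bar U_{i,t}(1_B)$. In any environment, Lemma A.1 gives (7) with
$$\zeta_{i,t}=\log\frac{\min_{\omega\in B}\ell_i(s_{i,t}\mid\omega)}{\max_{\omega\notin B}\ell_i(s_{i,t}\mid\omega)}.$$

Let agent $i$'s signals be the two values of $\xi_i$, and let $\nu_i$ be the law of $\xi_i$. For small $\varepsilon>0$, set
$$\ell_i(s\mid\omega)=\nu_i(s)\big(1+\varepsilon s\,1_B(\omega)\big).$$
Then $\zeta_{i,t}=\varepsilon s_{i,t}+O(\varepsilon^2)$, so the largest possible value $r$ of $\|\zeta_t\|$ is $O(\varepsilon)$.

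In every state, the law of a block of $T$ signal profiles is within $O(\varepsilon)$ of the law of $(\xi^1,\dots,\xi^T)$. Thus, in every state,
$$\mathbb E_t\min Z_H(\zeta_{t+1},\dots,\zeta_{t+T})=\varepsilon\,\mathbb E\min Z_H(\xi^1,\dots,\xi^T)+O(\varepsilon^2).$$
For small $\varepsilon$ this exceeds $10T^3r^2$, and $Tr<1/10$.

These are finitely many strict inequalities between continuous functions of the likelihoods, so they hold on an open set of environments. On that set, Lemma A.2 gives $x_{i,t}\to1$. This proves the first claim, with $\iota=1$ if $H=F$ and $\iota=0$ otherwise.

If $F=\bar F$, then $H=F$ and $U_{i,t}=\bar U_{i,t}$. Take $E=\{\omega_0\}$ and apply (5). ∎

## Appendix B: Proof of Theorem 3.1

If $C(a)=v\cdot a$, then $v\in\Delta N$ by (1), and $v$ is strictly positive by connectedness. The identity $C\circ F=C$ is (4). Conversely, iterating (4) gives $C(a)=v\cdot a$. So statements 1 and 2 are equivalent.

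If statement 1 fails, the open set in Theorem 3.2 contains an identified environment. Local learning fails there at any state with $1_E(\omega)\ne\iota$. So 3 implies 1. Clearly 4 implies 3.

It remains to derive 3, and 4 when $|\Omega|=2$, from (4). Fix an identified environment and a true state $\omega$, and let $D=\Omega\setminus\{\omega\}$. For $\theta\in\Omega$ and $\alpha\in\Delta D$, define
$$L_{i,t}(\theta)=\frac{\ell_i(s_{i,t}\mid\theta)}{\ell_i(s_{i,t}\mid\omega)},\qquad L_{i,t}^\alpha=\prod_{\theta\in D}L_{i,t}(\theta)^{\alpha_\theta}.$$
Let $M$ bound every $|\log L_{i,t}(\theta)|$, and write $\mathrm{KL}$ for relative entropy.

### Step 1: Geometric Mixtures of False States

Define $y_0(\alpha)=1\in\mathbb R^N$ and $y_k(\alpha)=F(L_k^\alpha\,y_{k-1}(\alpha))$, where $L_k^\alpha=(L_{i,k}^\alpha)_{i\in N}$. Let
$$Y_k=\max_{i,\alpha}\log y_{i,k}(\alpha).$$
Monotonicity and homogeneity give $|Y_k|\le kM$ and
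$$|\log y_{i,k}(\alpha)-\log y_{i,k}(\alpha')|\le kM\|\alpha-\alpha'\|_1.\tag{9}$$

**Lemma B.1.** *There is $\gamma>0$ such that $\limsup_kY_k/k\le-\gamma$ almost surely. Moreover, $\mathbb EY_T\le-2$ for some $T$.*

*Proof.* Let $\underline v=\min_iv_i$. Since $F_i^m(e_j)\to v_j$, we may choose $m$ with $F_i^m(e_j)\ge\underline v/2$ for all $i,j$. Then every positive vector $y$ satisfies
$$\tfrac12\underline v\max y\le F_i^m(y)\le\max y.$$
For $k\ge m$, the vector $y_k$ lies between $e^{-mM}F^m(y_{k-m})$ and $e^{mM}F^m(y_{k-m})$. For $k<m$, it lies between $e^{-mM}$ and $e^{mM}$. Hence
$$\min y_k/\max y_k\ge\tfrac12\underline v\,e^{-2mM}\quad\text{for all }k\text{ and }\alpha.$$

The weights $\lambda_{i,k}=v_iy_{i,k}/(v\cdot y_k)$ therefore stay in a fixed compact set of strictly positive probability vectors. By (4),
$$\log(v\cdot y_{k+1})-\log(v\cdot y_k)=\log\sum_i\lambda_{i,k}L_{i,k+1}^\alpha.\tag{10}$$

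I claim that $h(\alpha,\lambda)=\mathbb E\log\sum_i\lambda_iL_{i,1}^\alpha$ is negative for every $\alpha$ and every strictly positive $\lambda\in\Delta N$. The inequality of arithmetic and geometric means gives $\mathbb EL_{i,1}^\alpha\le1$, so $h\le0$ by Jensen's inequality.

Equality requires that every $L_{i,1}^\alpha$ have mean one and that their weighted sum be constant. By independence, each would then equal one identically. This would give
$$0=\mathbb E\log L_{i,1}^\alpha=-\sum_{\theta\in D}\alpha_\theta\,\mathrm{KL}\big(\ell_i(\cdot\mid\omega)\,\|\,\ell_i(\cdot\mid\theta)\big)\quad\text{for every }i,$$
contradicting identification.

By compactness, the bounded increments (10) have conditional mean at most $-\gamma$, for some $\gamma>0$ independent of $\alpha$. The martingale strong law gives $\limsup_k k^{-1}\log\max_i y_{i,k}(\alpha)\le-\gamma$ almost surely, for each $\alpha$.

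Apply this on successively finer finite nets of $\Delta D$ and use (9) to obtain the first claim. The second follows from the reverse Fatou lemma. ∎

### Step 2: Local Learning

The argument compares preferences with a slowly varying bound multiplied by the correction $y_k(\alpha)$, in the spirit of the perturbed test functions of Evans (1989).

Regard a nonzero $w\in\mathbb R_+^D$ as an act that pays zero at $\omega$. Let $L$ be any realization of a vector $L_{i,t}(\cdot)$, let $U$ be dual-self, and put $c=U^L(w)\ge0$. The act $L(w-c)$ has value zero under $U$. It is bounded above by $e^Mw-e^{-M}c$. Since $L(\omega)=1$, it is also bounded above by $Lw+c1_D-c$. Therefore
$$c\le e^{2M}U(w)\qquad\text{and}\qquad c\le U(Lw+c1_D).\tag{11}$$

For $\rho\in(0,1)$, define
$$G(w)=\Big(\sum_{\theta\in D}w_\theta^\rho\Big)^{1/\rho},\qquad\alpha(w)=\frac{w^\rho}{G(w)^\rho}\in\Delta D.$$
Take $T$ from Lemma B.1, and let $\tau=1/(T(1+TM))$. I claim that $\rho$ and $\bar c>0$ can be chosen so that $w'=Lw+c1_D$ satisfies
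$$G(w')\le e^\tau L^{\alpha(w)}G(w),\qquad\|\alpha(w')-\alpha(w)\|_1\le\tau,\tag{12}$$
for every $w$, every realization $L$, and every $c\in[0,\bar c\,G(w)]$.

By homogeneity, assume $G(w)=1$, and write $\alpha=\alpha(w)$. If $c=0$, then $G(w')=(\sum_\theta\alpha_\theta L(\theta)^\rho)^{1/\rho}$, and $\alpha(w')$ is proportional to $(\alpha_\theta L(\theta)^\rho)_\theta$. As $\rho\to0$, these converge to $L^\alpha$ and $\alpha$, uniformly in $\alpha$ and in the finitely many $L$.

Fix $\rho$ so that (12) holds at $c=0$ with $\tau/2$ in place of $\tau$. The set $\{Lw+c1_D:G(w)=1,\ 0\le c\le1\}$ is compact and excludes the origin. Uniform continuity of $\log G$ and $\alpha(\cdot)$ on this set provides $\bar c$.

Now let
$$R_t=\max_i\sup_w\frac{U_{i,t}(w)}{G(w)}.$$
Since $G(w)\ge\max w$, we have $R_0\le\max_i\mu_i(D)$. By (11), $R_{t+1}\le e^{2M}R_t$.

Suppose $R_0\le\bar R:=\bar c\,e^{-2MT}$. I show by induction that
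$$U_{i,k}(w)\le R_0\,e^{k/T}\,y_{i,k}(\alpha(w))\,G(w)\quad\text{for all }i,\ w,\text{ and }k\le T.\tag{13}$$
The case $k=0$ is the definition of $R_0$. Suppose (13) holds at some $k<T$, and let $c_j$ be agent $j$'s value of $w$ after updating in period $k+1$. The first inequality in (11) gives
$$c_j\le e^{2M(k+1)}R_0G(w)\le\bar c\,G(w).$$
So (12) applies to $w'=L_{j,k+1}w+c_j1_D$. Using (11), (13), (12) and (9),
$$\begin{aligned}c_j\le U_{j,k}(w')&\le R_0\,e^{k/T}\,y_{j,k}(\alpha(w'))\,G(w')\\&\le R_0\,e^{k/T+TM\tau+\tau}\,L_{j,k+1}^{\alpha(w)}\,y_{j,k}(\alpha(w))\,G(w).\end{aligned}$$
The exponent equals $(k+1)/T$. Applying $I_i$ to these $n$ inequalities proves (13) at $k+1$.

Thus $\log R_T\le\log R_0+1+Y_T$. The argument used only that the $U_{i,0}$ are dual-self and that $R_0\le\bar R$. It therefore applies to every later block that starts with $R_t\le\bar R$, with an independent copy of $Y_T$.

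The random walk that starts at zero and has these steps $1+Y_T$ has negative drift. It tends to $-\infty$ and has an almost surely finite supremum $S$, whose law does not depend on the priors.

Suppose $\min_i\mu_i(\omega)\ge1-\eta$. On the event $S\le\log(\bar R/\eta)$, induction shows that every block starts with $R_t\le\bar R$. On that event $R_t\to0$, and so $U_{i,t}(1_D)\to0$. Its probability tends to one as $\eta\to0$.

The same argument for $\bar F$ applies to $\bar U_{i,t}(1_D)$. By (5), the society learns locally.

### Step 3: Learning from Arbitrary Priors

The next lemma completes the proof. Its linear case is essentially due to Zhao and Sayed (2012).

**Lemma B.2.** *Suppose a connected society satisfies (4), and either $|\Omega|=2$ or every rule is linear. Then it learns in every identified environment.*

*Proof.* I first use a truncation argument of Crandall and Tartar (1980). For a positive vector $a$ and $c>0$, monotonicity gives $\min\{I_i(a),c\}\ge I_i(\min\{a,c\})$. By (4),
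$$\sum_iv_i\min\{I_i(a),c\}\ge\sum_iv_i\min\{a_i,c\}.$$
Since $\log x=\int_0^\infty(\min\{x,c\}-\min\{1,c\})\,c^{-2}\,dc$, it follows that
$$\sum_iv_i\log I_i(a)\ge\sum_iv_i\log a_i.\tag{14}$$

Put $p_{i,t}(\omega)=U_{i,t}(1_{\{\omega\}})$, and $p_{i,t}(\theta)=\bar U_{i,t}(1_{\{\theta\}})$ for $\theta\in D$. Under either hypothesis, $p_{i,t}$ is a probability vector on which updating acts by Bayes' rule. For two states this follows from Lemma A.1. Aggregation then applies $F$ to the $\omega$-coordinates and $\bar F$ to the others.

Let $m_{i,t}=\sum_{\theta\in\Omega}p_{i,t}(\theta)\ell_i(\cdot\mid\theta)$ and $\Phi_t=-\sum_iv_i\log p_{i,t}(\omega)\ge0$. By (14),
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\sum_iv_i\,\mathrm{KL}\big(\ell_i(\cdot\mid\omega)\,\|\,m_{i,t}\big).$$
The relative entropies are therefore almost surely summable over $t$, so $m_{i,t}\to\ell_i(\cdot\mid\omega)$.

It follows that updating multiplies $p_{i,t}(\theta)$ by $e^{o(1)}L_{i,t+1}(\theta)$. For $\theta\in D$, monotonicity and homogeneity give
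$$p_{i,t}(\theta)\le e^{o(t)}\,\bar y_{i,t}(e_\theta),$$
where $\bar y$ is the process of Step 1 for $\bar F$. By Lemma B.1, the right side tends to zero.

Hence $\bar U_{i,t}(1_D)=1-p_{i,t}(\omega)\to0$ almost surely. Exchanging $F$ and $\bar F$ gives $U_{i,t}(1_D)\to0$. Apply (5). ∎

## Appendix C: Proofs for Section 4

### C.1. Proof of Corollary 4.1

If every rule is linear, then so is $C$, and Lemma B.2 applies.

Conversely, suppose the society learns in every identified environment. By Theorem 3.1, $C$ is linear and (4) holds. In case (a), the common rule equals $C$. In case (b), each $I_i$ is concave, while (4) expresses it as a linear function minus a concave one, so it is linear. In case (c), (4) expresses the remaining rule as a combination of linear functions. ∎

### C.2. Proof of Proposition 4.1

Write $\operatorname{osc}a=\max a-\min a$. The map $F^{\beta,\pi}$ multiplies $\operatorname{osc}$ by at most $1-\beta$, and the intervals $[\min a,\max a]$ along an orbit are nested. So its iterates converge to a constant. Its consensus rule is at least $\beta\pi_j>0$ at $e_j$ and is zero at the origin. The society is therefore connected, and part 1 follows from Lemma B.2.

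For part 2, let $W$ be the space of all $w\in\mathbb R^N$ such that $w\cdot F$ is linear. Some $I_i$ is nonlinear, so $\dim W<n$. Define a linear map $Q:W\to\mathbb R^N$ by $w\cdot F(a)=(Qw)\cdot a$.

If $F^{\beta,\pi}$ satisfies (4) with weights $v$, then
$$(1-\beta)\,v\cdot F(a)=(v-\beta\pi)\cdot a\quad\text{for all }a.$$
Thus $v\in W$ and $\beta\pi=v-(1-\beta)Qv$. So $\pi$ lies in a fixed linear subspace of dimension less than $n$, which meets $\Delta N$ in a null set. ∎

### C.3. Proof of Theorem 4.1

Let $I_i(a)=\min_{\lambda\in\Lambda_i}\lambda\cdot a$, and put $H=\bar F$, so that $H_i(a)=\max_{\lambda\in\Lambda_i}\lambda\cdot a$.

**Step 1: Two properties of the society.** Let $A$ be a stochastic matrix whose row $A_i$ lies in the relative interior of $\Lambda_i$. If $A_{ij}=0$, then $\lambda_j=0$ throughout $\Lambda_i$.

If $A$ were reducible, the rules of some nonempty proper subset of agents would depend only on coordinates in that subset. So would $C$, contrary to connectedness. Hence $A$ has a strictly positive stationary distribution $v$.

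Some $\Lambda_{i^*}$ is not a singleton, so $A_{i^*}\pm d\in\Lambda_{i^*}$ for some $d\ne0$. Consequently,
$$v\cdot H(a)\ge v\cdot a+v_{i^*}|d\cdot a|\quad\text{for all }a.\tag{15}$$

Next, the iterates of $H$ are nonexpansive, so their convergence to constant vectors is uniform on $[0,1]^N$. By (1), there is $m$ with $\operatorname{osc}H^m(a)\le\frac12\operatorname{osc}a$ for all $a$.

If the inputs in (6) have norm at most $r$, then $\|z_{k+m}-H^m(z_k)\|\le mr$. Hence $\operatorname{osc}z_{k+m}\le\frac12\operatorname{osc}z_k+2mr$. Since $\operatorname{osc}z_k\le2mr$ for $k\le m$,
$$\operatorname{osc}z_k\le4mr\quad\text{for all }k.\tag{16}$$

**Step 2: Upper probabilities.** By induction on (3), $U_{i,t}(f)=\min_{p\in P_{i,t}}p\cdot f$ for a compact set $P_{i,t}$ of full-support beliefs.

Fix any state $\theta$, true or false, and let
$$x_{i,t}=\bar U_{i,t}(1_{\{\theta\}})=\max_{p\in P_{i,t}}p(\theta).$$
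At each history choose a maximizer, and let $q_{i,t}$ be its conditional distribution on $\Omega\setminus\{\theta\}$. The posterior of this maximizer belongs to the updated set. So (7) holds with
$$\zeta_{i,t+1}=\log\frac{\ell_i^\varepsilon(s_{i,t+1}\mid\theta)}{\sum_{\omega\ne\theta}q_{i,t}(\omega)\,\ell_i^\varepsilon(s_{i,t+1}\mid\omega)}.$$

All error terms below are uniform over states, priors and histories. We have $\|\zeta_t\|\le K\varepsilon$ for a constant $K$, and $\zeta_{i,t+1}=\varepsilon\,\xi_{i,t}(s_{i,t+1})+O(\varepsilon^2)$, where
$$\xi_{i,t}(s)=\frac{\ell_i(s\mid\theta)-\sum_{\omega\ne\theta}q_{i,t}(\omega)\,\ell_i(s\mid\omega)}{\nu_i(s)}.$$
Under $\nu_i$, the function $\xi_{i,t}$ has mean zero. By convex independence and compactness, its mean absolute value is at least a constant $\kappa>0$. The true signal distribution is $\nu_i+O(\varepsilon)$, so
$$\mathbb E_t\zeta_{i,t+1}=O(\varepsilon^2),\qquad\mathbb E_t\big|\zeta_{i,t+1}-\mathbb E_t\zeta_{i,t+1}\big|\ge\kappa\varepsilon-O(\varepsilon^2).\tag{17}$$

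**Step 3: The drift.** Run (6) with inputs $\zeta_{t+1},\dots,\zeta_{t+T}$, and choose $j$ with $d_j\ne0$. Any integrable random variable $X$ satisfies $\mathbb E|X-c|\ge\frac12\mathbb E|X-\mathbb EX|$ for every constant $c$.

Apply this conditionally on the past and on the current signals of all agents other than $j$. With (15), (17) and independence, it gives
$$\mathbb E_{t+k-1}[v\cdot z_k-v\cdot z_{k-1}]\ge c_0\varepsilon-O(\varepsilon^2),\qquad c_0=\tfrac12v_{i^*}|d_j|\kappa>0.$$
By (16),
$$\mathbb E_t\min z_T\ge(Tc_0-4mK)\varepsilon-T\,O(\varepsilon^2).$$

Fix $T>4mK/c_0$. For all sufficiently small $\varepsilon$, Lemma A.2 applies with $r=K\varepsilon$. Hence $x_{i,t}\to1$ almost surely, that is, $U_{i,t}(1_{\Omega\setminus\{\theta\}})\to0$.

By (5), $\limsup_tU_{i,t}(f)\le f(\theta)$ for every $f$. This holds for each of the finitely many states $\theta$, and $U_{i,t}(f)\ge\min f$ always. Therefore $U_{i,t}(f)\to\min f$. ∎
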